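\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\problem}[2]{\begin{center}\fbox{\begin{minipage}{0.92\columnwidth}\textbf{Problem-#1:} #2\end{minipage}}\end{center}}

\begin{document}

\title{An SNR Wall for Joint Linear-Programming Decoding on Nonlinear Finite-State Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether enough redundancy always makes joint linear-programming (LP) decoding of a code and a finite-state channel reliable. We consider binary-input channels with a deterministic primitive trellis and white Gaussian noise, used with random cosets of linear codes that have no weight-one checks. We identify a margin that depends only on the channel and the signal-to-noise ratio (SNR). Where it is positive, some low-density parity-check (LDPC) codes of positive rate are decoded reliably. Where it is negative, the LP optimum misses the transmitted word for all such codes at once, with probability tending to one. The margin is positive at every SNR for nonzero linear intersymbol interference, and it is negative at low SNR for every nonlinear channel in the class. For the precoded dicode channel, the resulting wall lies between $-6.9$ dB and $-1$ dB, although an LP decoder that ignores the trellis works at every SNR with low-rate codes. Given enough states, an arbitrarily weak nonlinear term can place the wall at arbitrarily high SNR.
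\end{abstract}

\section{Introduction}

Linear-programming (LP) decoding began with the work of Feldman and Karger on turbo-like codes \cite{FK} and of Feldman, Wainwright, and Karger on low-density parity-check (LDPC) codes \cite{FWK}. Flanagan \cite{Fla} and, independently, Kim and Pfister \cite{KP1} carried it over to finite-state channels (FSCs). Their \emph{joint LP decoder} finds the cheapest flow through the channel trellis whose input marginals satisfy the relaxed parity checks. In \cite{KP2,KP3}, Kim and Pfister gave an iterative solver resembling turbo equalization and reported good performance on partial-response channels. Their running examples are the dicode channel (DIC) and the precoded dicode channel (pDIC).

Two kinds of limits on LP decoding are relevant here. For memoryless channels, Vontobel and Koetter \cite{VK} bounded the threshold in terms of the check degree. Such bounds depend on the code, and they can be escaped by repeating each code bit through weight-two checks. The closest work to ours is by Taghavi and Siegel \cite{TS}. They studied a pairwise relaxation of linear intersymbol interference (ISI), which is weaker than the trellis relaxation. Using the all-$\frac12$ vector, they showed that on certain channels it fails for every code without weight-one checks. LP detection under nonlinear ISI was listed as an open direction in \cite{KJC}. We are not aware of any code-independent noise threshold for the trellis-based joint LP.

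In this paper, we ask whether the joint LP decoder can be made reliable at every signal-to-noise ratio (SNR) by lowering the code rate. We treat deterministic primitive trellises with Gaussian noise and random cosets of codes without weight-one checks. Decoding succeeds when the transmitted path is the unique LP optimum. In this setting we prove the following.
\begin{itemize}
\item There is a margin $\kappa(\sigma)$, concave in the noise level $\sigma$, such that every code fails if $\kappa(\sigma)<0$ and some LDPC codes of positive rate succeed if $\kappa(\sigma)>0$ (Thm.~\ref{thm:main}).
\item The margin becomes negative at low SNR if and only if the noiseless output is a nonlinear function of the input bits (Thm.~\ref{thm:dich}). We call this an \emph{SNR wall}.
\item Precoding alone creates a wall. The DIC has none, while the pDIC has one between $-6.9$ dB and $-1$ dB. Below it, there are codes on which joint LP decoding fails and symbol-by-symbol detection followed by LP decoding succeeds (Thm.~\ref{thm:pdic}).
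\item A known, arbitrarily weak, $2^k$-state perturbation of the memoryless Gaussian channel has its wall at an SNR of order $k$ (Thm.~\ref{thm:weak}).
\end{itemize}

The cause is that the code constrains only the one-bit marginals of the flow. On a linear channel, these marginals determine the mean output of the flow. On a nonlinear channel they do not, so the flow can correlate itself with the noise while showing the code nothing but fair coins. We take from \cite{TS} the idea of testing the direction of the all-$\frac12$ vector. Most of the work goes into showing that this one direction also decides when good codes exist.

Sec.~\ref{sec:back} fixes the model. Sec.~\ref{sec:new} derives the margin and determines which channels have a wall. Sec.~\ref{sec:perf} locates the wall in two examples, and Sec.~\ref{sec:concl} concludes.

\section{Background: Channel and Decoder}\label{sec:back}

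\subsection{Notation}

We write $(i,j]=\{i+1,\dots,j\}$, $[N]=(0,N]$, and $x^{\pm}=\max(\pm x,0)$. For a sequence $v$ and a finite set $F$, let $v(F)=\sum_{i\in F}v_i$. The all-one vector is $\one$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one with the block length.

\begin{defn}\label{def:ch}
A \emph{channel} consists of a finite state set $\cS$ and maps $\eta:\cS\times\{0,1\}\to\cS$ and $a:\cS\times\{0,1\}\to\mathbb{R}$. It acts by
\[
S_t=\eta(S_{t-1},X_t),\qquad A_t=a(S_{t-1},X_t),\qquad Y_t=A_t+\sigma Z_t,
\]
where $\sigma>0$ and the $Z_t$ are independent standard Gaussians. The receiver knows $S_0$. We require the trellis to be \emph{primitive}: for some $m\ge1$, every state can be driven to every state in exactly $m$ steps.
\end{defn}

Two states are equivalent if they give the same outputs on every input word. Merging equivalent states preserves primitivity and does not change Problem-J below, so we assume this has been done. Let $\Delta_{\max}$ and $\Delta_{\min}$ be the largest and smallest gaps between distinct values of $a$. We exclude the trivial case where the outputs do not depend on the inputs.

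\begin{defn}
For a parity-check matrix $H$, the \emph{relaxed polytope} $\cP(H)\subseteq[0,1]^N$ is the intersection, over the rows of $H$, of the convex hulls of the words satisfying that row. We call $H$ \emph{proper} if no row has weight one.
\end{defn}

A weight-one row simply freezes a bit. If $H$ is proper, then $\cP(H)$ contains $0$ and $\frac12\one$. For $\omega\in\cP(H)$, each coordinate in a check is at most the sum of the other coordinates in that check.

We use a uniformly random coset of the code, as in \cite{KMM}. Thus $X_1,\dots,X_N$ are independent fair bits and the receiver is told their coset. We extend the \emph{data} $(X_t,S_t,Z_t)$ to a stationary process on $\mathbb{Z}$. By primitivity it is mixing, so every power of the shift is ergodic. Every state has positive probability, so statements that hold w.h.p.\ also hold for each fixed $S_0$.

A sequence $(L_i)_{i\in\mathbb{Z}}$ of functions of the data is \emph{$n$-stationary} if all its moments are finite and shifting the data by $n$ shifts $L$ by $n$. Its \emph{mean} is $\E L([n])/n$.

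\subsection{Joint LP Decoder}

Let $\pi$ be a trellis path over $I=(i_0,i_1]$, with any state at time $i_0$. It \emph{flips} bit $t$ if its input differs from $X_t$, and $F(\pi)$ is its set of flips. It is \emph{off} at time $t$ if its state differs from $S_t$. A path that is not off can become off only by flipping a bit. If $A'_t$ is the output of $\pi$ and $\Delta_t=A'_t-A_t$, its cost relative to the true path is
\begin{equation}\label{eq:cost}
c_I(\pi)=\sum_{t\in I}\big[(Y_t-A'_t)^2-(Y_t-A_t)^2\big]=\sum_{t\in I}\big(\Delta_t^2-2\sigma Z_t\Delta_t\big).
\end{equation}
The $t$-th term has absolute value at most $B_t=\Delta_{\max}^2+2\sigma\Delta_{\max}|Z_t|$. For $F\subseteq[N]$, let $c_N(F)$ be the cost of the path over $[N]$ that starts at $S_0$ and has flip set $F$.

The joint LP of \cite{KP1,KP2} minimizes the negative log-likelihood over unit flows in the trellis. For a coset with representative $v$, the input marginals $f$ of the flow must satisfy $|f-v|\in\cP(H)$, with absolute values taken coordinatewise. By the codeword symmetry of $\cP(H)$ \cite{FWK}, this is the same as $\omega=|f-X|\in\cP(H)$. Since a unit flow is a mixture of paths, the LP takes the following form.

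\problem{J}{Minimize $\sum_F\mu(F)c_N(F)$ over probability laws $\mu$ on subsets of $[N]$, subject to $\omega\in\cP(H)$, where $\omega_i=\sum_{F\ni i}\mu(F)$.}

\begin{defn}
The decoder \emph{succeeds} if the point mass at $F=\emptyset$ is the unique optimum of Problem-J. Otherwise it \emph{fails}.
\end{defn}

In particular, a fractional optimum is a failure, as in \cite{KP3}.

\section{New Results: The SNR Wall}\label{sec:new}

\subsection{Derivation of the Margin}

The cost of moving from the transmitted word toward $\frac12\one$ is measured by a problem that does not involve the code.

\problem{U}{$G_N=\min\sum_{F\ne\emptyset}\lambda_Fc_N(F)$ over $\lambda\ge0$, subject to $\sum_{F\ni i}\lambda_F=1$ for all $i\in[N]$.}

We relate Problem-U to Problem-J in four steps. Implied constants may depend on the channel and on $\sigma$. The first step shows that a path pays for the time it spends off.

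\begin{lem}\label{lem:drift}
There are $\delta>0$ and a nonnegative $1$-stationary sequence $R$ such that every path $\pi$ over $I=(i_0,i_1]$ satisfies
\[
c_I(\pi)\ge\delta\,w(\pi)-R(F(\pi))-R_{i_0}1\{\pi\text{ is off at }i_0\},
\]
where $w(\pi)$ is the number of times in $I$ at which $\pi$ is off.
\end{lem}

\begin{IEEEproof}
Let $\pi^{s,i}$ be the path that is in state $s$ at time $i$ and has no flips afterwards. For $j\ge i$, let $w_j$ count its off times in $(i,j]$, and put $D_j=\sum_{i<t\le j}\Delta_t^2$ and $M_j=2\sigma\sum_{i<t\le j}Z_t\Delta_t$. Then
\[
\delta w_j-c_{(i,j]}(\pi^{s,i})=(M_j-D_j/2)+(\delta w_j-D_j/2).
\]
Given the inputs and states, $\exp\big((M_j-D_j/2)/(4\sigma^2)\big)$ is a martingale. So the supremum over $j$ of the first bracket has an exponential tail.

Since no two states are equivalent, there is a $\nu$ such that any two distinct states give different outputs on some input word of length $\nu$. If the path is off at time $j$, then in the next $\nu$ steps $w$ grows by at most $\nu$, and $D$ grows by at least $\Delta_{\min}^2$ with conditional probability at least $2^{-\nu}$. If the path is not off, both stay constant forever. Choose $\delta>0$ with
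\[
e^{\delta\nu}\big(1-2^{-\nu}+2^{-\nu}e^{-\Delta_{\min}^2/2}\big)\le1 .
\]
Then $\exp(\delta w_j-D_j/2)$ is a supermartingale along $j=i,i+\nu,\dots$. Between these times the exponent grows by at most $\delta\nu$, so the supremum of the second bracket also has an exponential tail. Hence
\[
R_i=B_i+\delta+\max_{s\in\cS}\,\sup_{j\ge i}\big[\delta w_j-c_{(i,j]}(\pi^{s,i})\big]
\]
is nonnegative and $1$-stationary.

Now cut $\pi$ just before each flip. The piece that begins with a flip at $i$ costs at least $\delta$ times its number of off times, minus $R_i$. The piece before the first flip obeys the same bound with $R_{i_0}$ if it starts off, and otherwise it is the true path. Summing over the pieces gives the claim.
\end{IEEEproof}

The second step localizes Problem-U to a block $I=(i_0,i_0+n]$. Let $\beta(\pi)\in\{0,1,2\}$ count the ends $i_0$ and $i_0+n$ at which $\pi$ is off. Each such end is charged the price $\Lambda=n^{1/3}$. In the following pair of dual LPs, $\pi$ ranges over all paths over $I$ with $F(\pi)\ne\emptyset$.

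\problem{B}{$V_I=\min\sum_\pi\lambda_\pi\big(c_I(\pi)+\Lambda\beta(\pi)\big)$ over $\lambda\ge0$, subject to $\sum_{\pi:\,i\in F(\pi)}\lambda_\pi=1$ for all $i\in I$.}
\problem{BD}{$V_I=\max\ell(I)$ over $\ell\in\mathbb{R}^I$, subject to $\ell(F(\pi))\le c_I(\pi)+\Lambda\beta(\pi)$ for all $\pi$.}

The \emph{all-flip path}, which starts in the true state and flips every bit, is feasible with weight one. Every feasible $\lambda$ has total weight at most $n$. So both optima exist and agree, and we always select the optimal solutions of least Euclidean norm. Put $U=\sum_\pi\lambda_\pi\beta(\pi)\le2n$ for the optimal $\lambda$. Lemma~\ref{lem:drift} and the all-flip path give
\begin{equation}\label{eq:V}
-R(I)+(\Lambda-R_{i_0})U\le V_I\le B(I)+2\Lambda .
\end{equation}
Hence $V_I$ has all moments and $\E V_I^2=O(n^2)$, so the numbers $\kappa_n=\E V_I/n$ are bounded. If $R_{i_0}\le\Lambda/2$, then \eqref{eq:V} gives $U\le2(B(I)+R(I)+2\Lambda)/\Lambda$, and the right side has mean $O(n^{2/3})$. By Markov's inequality,
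\begin{equation}\label{eq:U}
\Pr(U>n^{5/6})\to0\qquad(n\to\infty).
\end{equation}

The third step joins the dual solutions into per-bit costs that bound the cost of every path from below. These play the role of the dual witnesses of \cite{FMSSW}, for the trellis in place of the code.

\begin{lem}\label{lem:dual}
For each $n$, there is an $n$-stationary sequence $L$ with mean at least $\kappa_n-O(n^{-1/6})$ such that
\[
c_J(\pi)\ge L(F(\pi))
\]
whenever the interval $J$ ends at a multiple of $n$ and $\pi$ starts in the true state.
\end{lem}

\begin{IEEEproof}
Let $\ell$ solve Problem-BD on each block $I_b=((b-1)n,bn]$. A path with a single flip shows that $\ell_i\le B(I_b)+2\Lambda$ for $i\in I_b$. Together with $\ell(I_b)=V_{I_b}$, this shows that $\ell$ has all moments and so is $n$-stationary.

Extend $\pi$ backwards along the true path so that $J$ is a union of blocks, and write $F=F(\pi)$. Call a block \emph{active} if it contains a flip. Call it \emph{open} if it is active and $\pi$ is off at its right end. If $\pi$ enters an active block while off, then the previous active block exists and is open. So the values of $\beta$ on the active blocks sum to at most twice the number of open blocks. A maximal run of inactive blocks has cost zero unless it follows an open block $I_b$, in which case it costs at least $-R_{bn}$ by Lemma~\ref{lem:drift}. With $W_b=2\Lambda+R_{bn}$, the constraints of Problem-BD therefore give
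\begin{equation}\label{eq:one}
c_J(\pi)\ge\ell(F)-\sum_{b\text{ open}}W_b .
\end{equation}
If $i_b$ is the last flip in an open block $I_b$, then $\pi$ is off at all of the times $i_b,\dots,bn$. So Lemma~\ref{lem:drift} also gives
\begin{equation}\label{eq:two}
c_J(\pi)\ge-R(F)+\delta\sum_{b\text{ open}}(bn-i_b).
\end{equation}
Let $\theta=n^{-1/6}$, and add $1-\theta$ times \eqref{eq:one} to $\theta$ times \eqref{eq:two}. This yields $c_J(\pi)\ge L(F)$ for
\[
L_i=(1-\theta)\ell_i-\theta R_i-\big(W_b-\theta\delta(bn-i)\big)^+,\qquad i\in I_b .
\]
Summed over $I_b$, the last term is at most $W_b+W_b^2/(\theta\delta)$, which has mean $O(n^{5/6})$. The terms $\theta|V_{I_b}|$ and $\theta R(I_b)$ also have mean $O(n^{5/6})$. Thus $\E L(I_b)\ge n\kappa_n-O(n^{5/6})$.
\end{IEEEproof}

The fourth step joins the primal solutions into a flow. Its marginals must be exactly equal, because it has to be feasible for every proper $H$.

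\begin{lem}\label{lem:primal}
For each large $n$, there are a constant $\rho\in(0,\frac12]$ and data-dependent laws $\mu_N$ with $\omega=\rho\one$ such that, almost surely,
\[
\limsup_{N\to\infty}\frac1{\rho N}\sum_F\mu_N(F)c_N(F)\le\kappa_n+o(1).
\]
Here $o(1)$ is nonrandom and refers to $n\to\infty$.
\end{lem}

\begin{IEEEproof}
For a block $I$ of length $n$, let $\lambda$ solve Problem-B if $U\le n^{5/6}$. Otherwise let $\lambda$ put weight one on the all-flip path. Draw each $\pi$ with probability $\lambda_\pi/n$, and draw the true path with the remaining probability. Each bit is then flipped with probability $1/n$, and the path is off at a given end with probability at most $n^{-1/6}$. Its average cost is at most
\[
\big(V_I+(|V_I|+B(I))\,1\{U>n^{5/6}\}\big)/n .
\]
By \eqref{eq:U} and the Cauchy--Schwarz inequality, this has mean at most $\kappa_n+o(1)$.

Let $p=n+m$. Tile $\mathbb{Z}$ by alternating blocks of length $n$ and gaps of length $m$, using one of the $p$ possible offsets, and draw the paths on the blocks independently. For the first and last blocks that meet $[N]$, use a simpler rule on the part inside $[N]$: the all-flip path with probability $1/n$, and the true path otherwise. Fill each gap between two blocks with the true path if neither of its ends is off. Otherwise fill it with any connecting path, which exists by primitivity. In a gap at an end of $[N]$, use the true inputs.

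The result is a random path from $S_0$. On each gap it differs from the true path with probability at most $2n^{-1/6}$. By the ergodic theorem, its average cost divided by $N$ has limit superior at most $(\kappa_n+o(1))/p$.

Now average over the $p$ offsets. Each bit lies in a block for $n$ offsets and in a gap for $m$ offsets, so
\[
1\le p\,\omega_i\le1+\zeta,\qquad\text{where }\zeta=2mn^{-1/6}.
\]
Add, with weight $\zeta/p$, the law that flips the bits independently with probabilities $(1+\zeta-p\omega_i)/\zeta\in[0,1]$. This adds at most $\zeta B([N])/p$ to the cost and makes every marginal equal to $(1+\zeta)/p$. Dividing by the total mass $1+\zeta/p$ gives the claim with $\rho=(1+\zeta)/(p+\zeta)$.
\end{IEEEproof}

\subsection{Threshold Analysis}

The costs in Lemma~\ref{lem:dual} are dependent and unbounded, so we need codes that tolerate such costs. The next lemma adapts the sorting argument of \cite{BGIKS} to $\cP(H)$. The analogous $\ell_p$ property of real kernels of expander matrices is proved in \cite{GMM}.

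\begin{lem}\label{lem:outer}
For every $r_0<1$, there are $q<\infty$, $\gamma>0$, and proper regular LDPC matrices $H_K$, of fixed degrees, lengths $K\to\infty$, and rate at least $r_0$, with the following property. If $\frac1K\sum_k|v_k-1|^q\le\gamma^q$, then $\langle v,\omega\rangle>0$ for all nonzero $\omega\in\cP(H_K)$.
\end{lem}

\begin{IEEEproof}
Choose $d>8$ with $1-8/d\ge r_0$. For some $\alpha>0$, there are arbitrarily long $(8,d)$-regular Tanner graphs in which every set of $k\le\alpha K$ variables has at least $6k$ neighbors \cite[Ch.~8]{RU}. Let $H_K$ be given by such a graph.

Order the variables so that $\omega_1\ge\dots\ge\omega_K$, and put $\Omega(k)=\omega([k])$. Give each edge the weight of its variable. At each check, call the edge to the earliest variable \emph{leading} and the other edges \emph{trailing}. By expansion, the first $l\le\alpha K$ variables have at most $2l$ trailing edges. So, for $k\le\alpha K$, a set of at most $2k$ trailing edges has at most $2\min(l,k)$ edges at the first $l$ variables, for every $l$. Summation by parts shows that such a set weighs at most $2\Omega(k)$.

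Suppose $4dk\le\alpha K$. The leading edges of the first $k$ variables weigh at least $8\Omega(k)-2\Omega(k)$. Each of them weighs no more than the trailing edges of its check together, and there are at most $8dk$ such trailing edges in all. Hence $6\Omega(k)\le2\Omega(4dk)$. Iterating gives
\[
\Omega(k)\le3\Big(\frac{k}{\alpha K}\Big)^{b}\,\Omega(K)\quad\text{for all }k\in[K],\qquad b=\frac{\ln3}{\ln(4d)} .
\]
Choose $p>1$ with $p(1-b)<1$. Since $\omega_k\le\Omega(k)/k$, we get $(\frac1K\sum_k\omega_k^p)^{1/p}\le C\,\Omega(K)/K$, with $C$ independent of $K$. Let $q$ be conjugate to $p$. H\"older's inequality gives $\langle v,\omega\rangle\ge(1-C\gamma)\Omega(K)$, so $\gamma=1/(2C)$ works.
\end{IEEEproof}

\begin{cor}\label{cor:codes}
Let $L$ be $n$-stationary with mean $\bar L>0$. There are proper matrices $H$, with bounded degrees, rate bounded away from zero, and lengths $N\to\infty$ divisible by $n$, such that w.h.p.\ $\langle L,\omega\rangle>0$ for all nonzero $\omega\in\cP(H)$.
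\end{cor}

\begin{IEEEproof}
Apply Lemma~\ref{lem:outer} with $r_0=\frac12$. For a multiple $r$ of $n$, split $[rK]$ into $K$ consecutive groups $J_k$ of size $r$, and put $v_k=L(J_k)/(r\bar L)$. By the $L^q$ ergodic theorem, we can fix $r$ with $\E|v_1-1|^q<\gamma^q$. By the ergodic theorem for the shift by $r$, the hypothesis of Lemma~\ref{lem:outer} then holds w.h.p. Let $H$ join consecutive bits of each group by weight-two checks and impose $H_K$ on the first bits of the groups. Its rate is at least $1/(2r)$. Every $\omega\in\cP(H)$ is constant on the groups, with values forming a point of $\cP(H_K)$, and the claim follows.
\end{IEEEproof}

\begin{thm}\label{thm:main}
For every channel in Def.~\ref{def:ch}, $G_N/N$ converges in probability to a finite constant $\kappa(\sigma)=\lim_n\kappa_n$, called the \emph{margin}. It has the following properties.
\begin{itemize}
\item[(a)] If $\kappa(\sigma)<0$, then w.h.p.\ the joint LP decoder fails for all proper $H$ simultaneously. Moreover, w.h.p.\ every optimum for every proper $H$ satisfies $\|f-X\|_1\ge c_0N$, where $c_0>0$ depends only on the channel and $\sigma$.
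\item[(b)] If $\kappa(\sigma)>0$, then the decoder succeeds w.h.p.\ for some sequence of proper matrices with bounded degrees and rate bounded away from zero.
\item[(c)] The margin is concave in $\sigma$. Let $\sigma_*=\sup\{\sigma:\kappa(\sigma)>0\}$, with $\sup\emptyset=0$. If $\sigma_*>0$, then $\kappa>0$ for $\sigma<\sigma_*$ and $\kappa<0$ for $\sigma>\sigma_*$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
The weights $\mu_N/\rho$ from Lemma~\ref{lem:primal} are feasible for Problem-U, which bounds $G_N$ from above. By stationarity, $G_N$ has the same law as the value of Problem-U on $(-N,0]$. That value is at least $L((-N,0])$ by Lemma~\ref{lem:dual}. So there are numbers $e_n\to0$ such that, for each large $n$, w.h.p.\ $|G_N/N-\kappa_n|\le e_n$. Hence $(\kappa_n)$ is a Cauchy sequence and $G_N/N$ converges in probability to its limit.

(a) Fix $n$ so that the bound in Lemma~\ref{lem:primal} is negative. There are $c_1,C>0$ such that, w.h.p., $\mu_N$ costs at most $-c_1N$ and $\sum_{i\in[N]}R_i^2\le CN$. This event does not involve $H$. Since $\rho\one$ lies between $0$ and $\frac12\one$, the law $\mu_N$ is feasible for every proper $H$, so the decoder fails. By Lemma~\ref{lem:drift} and the Cauchy--Schwarz inequality, any law costs at least $-\langle R,\omega\rangle\ge-(CN\|\omega\|_1)^{1/2}$. Hence an optimum has $\|\omega\|_1\ge c_1^2N/C$.

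(b) For large $n$, the sequence $L$ of Lemma~\ref{lem:dual} has positive mean. Take the matrices of Cor.~\ref{cor:codes}. Every feasible $\mu$ other than the point mass at $\emptyset$ has $\omega\ne0$, so w.h.p.\ all such laws cost at least $\langle L,\omega\rangle>0$.

(c) For fixed data, \eqref{eq:cost} shows that $G_N$ is a minimum of affine functions of $\sigma$ with nonnegative constant terms. So $G_N$ is concave and $G_N/\sigma$ is nonincreasing, and both properties pass to $\kappa$. Monotonicity gives $\kappa>0$ below $\sigma_*$. If $0<\sigma_*<\infty$, then $\kappa(\sigma_*)=0$ by continuity, and concavity gives $\kappa<0$ above $\sigma_*$.
\end{IEEEproof}

\begin{rem}
Part (a) uses only that $\cP(H)$ is convex and contains $0$ and $\frac12\one$. It therefore holds for the exact convex hull of any linear code with no identically zero coordinate. For such codes, no tightening of the code polytope can remove the wall.
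\end{rem}

The next corollary is our tool for bounding the margin from above.

\begin{cor}\label{cor:test}
Let $\rho>0$, and let $F_N\subseteq[N]$ be random sets with $\Pr(i\in F_N\mid\text{data})=\rho$ for all $i$ outside a nonrandom set of bounded size. Then $\rho\,\kappa(\sigma)\le\limsup_N\E c_N(F_N)/N$.
\end{cor}

\begin{IEEEproof}
If $n$ divides $N$, Lemma~\ref{lem:dual} gives $\E c_N(F_N)\ge\E L(F_N)\ge\rho\,\E L([N])-C_n$, with $C_n$ independent of $N$. Let $N\to\infty$ and then $n\to\infty$.
\end{IEEEproof}

\subsection{Channels That Have a Wall}

\begin{defn}
A channel is \emph{linear} if, for every starting state and every $t$, the $t$-th noiseless output is a real affine function of the first $t$ input bits.
\end{defn}

Linear channels are the usual finite-impulse-response channels. To see this, let $h_{s,t,k}$ be the coefficient of $x_{t-k}$ in the $t$-th output from state $s$. Fixing a prefix of length $j$ that leads from $s$ to $s'$ gives $h_{s,t+j,k}=h_{s',t,k}$ for $k<t$. Taking $j=m$ and then $j=1$ shows that this coefficient is a number $h_k$ depending only on $k$. Only finitely many $h_k$ are nonzero, because $a$ takes finitely many values. At least one is nonzero, because the trivial channel was excluded.

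\begin{thm}\label{thm:dich}
If a channel in Def.~\ref{def:ch} is linear, then $\kappa(\sigma)$ is a positive constant and $\sigma_*=\infty$. If it is not linear, then $\kappa(\sigma)\le2\Delta_{\max}^2-c\sigma$ for some $c>0$. In that case, at every sufficiently low SNR, the joint LP decoder fails w.h.p.\ for all proper $H$.
\end{thm}

\begin{IEEEproof}
Suppose the channel is linear. Put $\xi_i=1-2X_i$ for $i\in[N]$ and $\xi_i=0$ elsewhere. The flip set $F$ has output difference $\Delta(F)=h*(\xi1_F)$, restricted to $[N]$. So every $\lambda$ that is feasible for Problem-U has $\sum_F\lambda_F\Delta(F)=h*\xi$. The noise part of the objective is therefore $-2\sigma\langle Z,h*\xi\rangle$. It does not depend on $\lambda$ and has standard deviation $O(\sqrt N)$, so $\kappa$ does not depend on $\sigma$. The remaining part satisfies
\[
\sum_F\lambda_F\|\Delta(F)\|_2^2\ge\Delta_{\min}\sum_F\lambda_F\|\Delta(F)\|_1\ge\Delta_{\min}\|h*\xi\|_1 .
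\]
The $\xi_i$ are independent signs and $h\ne0$, so $\|h*\xi\|_1/N$ has a positive limit. Hence $\kappa>0$.

Now suppose that the $j$-th output from some state $s$ is a non-affine function $g$ of $x\in\{0,1\}^j$. Then, for some $J\subseteq[j]$ with $|J|\ge2$, the character $\chi(x)=(-1)^{x(J)}$ has a nonzero Fourier coefficient $\hat g=2^{-j}\sum_xg(x)\chi(x)$.

We build a competing path in frames of length $m+j$. In a frame that ends at time $t$, draw the first $m$ inputs uniformly. The path is then in state $s$ with conditional probability at least $2^{-m}$. If it is, draw the last $j$ inputs uniformly subject to $\chi(x)=\operatorname{sign}(\hat gZ_t)$. Otherwise draw them uniformly, and do the same in a final incomplete frame. Since $|J|\ge2$, every input is a fair bit given the data. So Cor.~\ref{cor:test} applies with $\rho=\frac12$.

If $t$ is not the end of a frame, then $\Delta_t$ is independent of $Z_t$ and $\E Z_t\Delta_t=0$. If $t$ is the end of a frame, the event that the path reached $s$ is independent of $Z_t$. The average of $g$ over $\{\chi=\pm1\}$ is its overall average $\pm\hat g$, so
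\[
\E Z_t\Delta_t\ge2^{-m}|\hat g|\,\E|Z_t| .
\]
By \eqref{eq:cost} and Cor.~\ref{cor:test},
\[
\tfrac12\kappa(\sigma)\le\Delta_{\max}^2-\frac{2^{1-m}|\hat g|\sqrt{2/\pi}}{m+j}\,\sigma .
\]
The last claim follows from Thm.~\ref{thm:main}(a).
\end{IEEEproof}

\section{Performance of the Joint LP Decoder on Two Examples}\label{sec:perf}

The DIC has $A_t=X_t-X_{t-1}$. It is linear, so it has no wall. The pDIC has $S_t=S_{t-1}\oplus X_t$ and $A_t=S_t-S_{t-1}$. It differs from the DIC only by a bijection of the input words. As in \cite{KP2}, the SNR is the output power divided by $\sigma^2$, which is $1/(2\sigma^2)$ here.

\begin{thm}\label{thm:pdic}
The following hold on the pDIC.
\begin{itemize}
\item[(a)] We have $0.8<\sigma_*<1.56$, so the wall lies between $-6.9$ dB and $-1$ dB.
\item[(b)] If $\sigma^2\ge5$, then no random coset is needed. For any sequence of fixed transmitted words, the joint LP decoder fails w.h.p.\ for all proper $H$.
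\item[(c)] For every $\sigma$, there are proper LDPC matrices of rate bounded away from zero whose random cosets are decoded w.h.p.\ by the ordinary LP decoder \cite{FWK} with bit costs $\sigma^2+\frac12-Y_i^2$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Let $\phi$ and $Q$ be the density and tail of a standard Gaussian $Z$, and put $\psi(x)=\phi(x)-xQ(x)$. Then $\E(b+\tau Z)^-=\tau\psi(b/\tau)$, which increases with $\tau$ and decreases with $b$.

\emph{Upper bound in (a), and (b).} Write the states of a competing path as $S_t\oplus u_t$, with $u_0=0$, and put $\varsigma_t=2S_t-1$. The path flips bit $t$ when $u_t\ne u_{t-1}$, and $\Delta_t=\varsigma_{t-1}u_{t-1}-\varsigma_tu_t$. On this channel the squared output equals the input bit. Hence
\[
c_N(F)=\sum_{t\in F}(1-2X_t)+2\sum_{t\in[N]}\Gamma_tu_t,\qquad\Gamma_t=\varsigma_t(Y_t-Y_{t+1}),
\]
where $Y_{N+1}$ is read as $0$. For $t<N$, we have $\Gamma_t=X_t+X_{t+1}+\sigma\varsigma_t(Z_t-Z_{t+1})$.

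Let the $u_t$ be independent fair bits at odd $t$, and let $u_t=1\{\Gamma_t<0\}$ at even $t$. Then $\omega=\frac12\one$, and the average cost is
\[
\frac N2-\sum_{t}X_t+\sum_{t\text{ odd}}\Gamma_t-2\sum_{t\text{ even}}\Gamma_t^- .
\]
The two middle sums cancel, up to a boundary term and a centered Gaussian of variance $O(N)$. With $\tau=\sqrt2\,\sigma$, Cor.~\ref{cor:test} gives
\[
\kappa(\sigma)\le1-2\tau\big[\tfrac14\psi(0)+\tfrac12\psi(1/\tau)+\tfrac14\psi(2/\tau)\big].
\]
At $\tau=2.2$, the three values of $\psi$ exceed $0.3989$, $0.2121$, and $0.0987$, so $\kappa<-0.01$. Thus $\sigma_*\le2.2/\sqrt2<1.56$.

For a fixed transmitted word, the $\Gamma_t$ at even $t$ are independent with bounded variance. If $\tau^2\ge10$ and $t<N$, then $\E\Gamma_t^-\ge\tau\psi(2/\tau)>0.505$. By Chebyshev's inequality the average cost is negative w.h.p., which proves (b).

\emph{Lower bound in (a).} A flip at time $t$ costs at least $1-2\sigma|Z_t|$ if $X_t=0$, and it costs $1+2\sigma A_tZ_t$ if $X_t=1$. A step without a flip costs $4X_t(1+\sigma A_tZ_t)$ if the path is off, and nothing otherwise. Cutting the path before each flip gives $c_N(F)\ge L(F)$ for
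\[
L_i=1-2\sigma(1-X_i)|Z_i|+2\sigma A_iZ_i-4\sup_{j\ge i}\Big[-\sum_{i<t\le j}X_t(1+\sigma A_tZ_t)\Big].
\]
Hence $G_N\ge L([N])$ and $\kappa\ge\E L_1$. Spitzer's identity \cite{Spi} states that a random walk $(T_k)_{k\ge0}$ with $T_0=0$ and i.i.d.\ integrable steps has $\E\sup_kT_k=\sum_{k\ge1}\E T_k^+/k$. Applying it along the times with $X_t=1$ gives
\[
\kappa(\sigma)\ge1-\sigma\sqrt{2/\pi}-4\sum_{k\ge1}\frac{\sigma}{\sqrt k}\,\psi\big(\sqrt k/\sigma\big).
\]
At $\sigma=0.8$, the first term of the series is below $0.041$. Since $\psi(x)\le\phi(x)/x^2$, the other terms are dominated by a geometric series with first term $0.0152$ and ratio $0.46$, whose sum is below $0.029$. So $\kappa(0.8)>1-0.639-0.28>0$.

\emph{Part (c).} Relative to the transmitted word, the objective of this decoder is $\langle L,\omega\rangle$ with $L_i=(1-2X_i)(\sigma^2+\frac12-Y_i^2)$. This sequence is $1$-stationary with mean $\frac12$, so Cor.~\ref{cor:codes} applies.
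\end{IEEEproof}

For $\sigma>\sigma_*$, the codes in (c) are thus decoded by a receiver that ignores the channel memory, but not by the joint LP decoder.

\begin{rem}
For the accumulator $A_t=(-1)^{S_t}$, the cost is $4\sum_tu_t(1+\sigma A_tZ_t)$. The same construction, with $\Gamma_t=1+\sigma A_tZ_t$, has cost $N(1-2\sigma\psi(1/\sigma))+o(N)$ w.h.p., for every transmitted word. This is negative for $\sigma\ge2.3$. So the LP decoder of \cite{FK} for nonsystematic repeat-accumulate codes fails w.h.p.\ at these noise levels, for every repetition factor and interleaver. This complements the achievability bounds of \cite{FK,GB}.
\end{rem}

The second example shows that the wall is not confined to low SNR. Let $k\ge2$, let $\alpha$ be a primitive element of $\cS=\mathrm{GF}(2^k)$, and let $\Tr$ be the trace to $\mathrm{GF}(2)$. Consider the channel
\begin{equation}\label{eq:weak}
S_t=\alpha S_{t-1}+X_t,\qquad A_t=(-1)^{X_t}+\varepsilon(-1)^{\Tr S_t}.
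\end{equation}
It is primitive with $m=k$. At $\varepsilon=0$ it is the memoryless Gaussian channel, for which $\sigma_*=\infty$. Let $g_k\sim\sqrt{2k\ln2}$ be the expected maximum of $2^k$ independent standard Gaussians.

\begin{thm}\label{thm:weak}
For the channel \eqref{eq:weak},
\[
\frac{2}{1+k\ln2}\le\liminf_{\varepsilon\downarrow0}\sigma_*^2\le\limsup_{\varepsilon\downarrow0}\sigma_*^2\le\frac{16}{g_k^2}=\frac{8+o(1)}{k\ln2}.
\]
Moreover, for every $r_0<1$, there are $\sigma$, $k$, and LDPC codes of rate at least $r_0$ with the following property. For every sufficiently small $\varepsilon>0$, the ordinary LP decoder with bit costs $Y_i$ succeeds w.h.p.\ on their random cosets, while the joint LP decoder fails w.h.p.
\end{thm}

\begin{IEEEproof}
\emph{Upper bound.} Fix $\sigma>4/g_k$ and put $P=2^k-1$. At time $t$, the state of the path with flip set $F$ differs from $S_t$ by $\alpha^ty_t$, where $y_t=\sum_{i\in F,\,i\le t}\alpha^{-i}$. In a window of $P$ consecutive times, $\alpha^{-i}$ takes each nonzero value once. So any field element can be added to $y$ by at most one flip in the window.

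A frame consists of two such windows followed by a stretch of $lP$ times with no flips. On the stretch, $y$ is constant and
\[
\Delta_t^{y}=\varepsilon(-1)^{\Tr S_t}\big((-1)^{\Tr(\alpha^ty)}-1\big).
\]
For $y\ne y'$, the vectors $\Delta^y$ and $\Delta^{y'}$ differ in exactly $l2^{k-1}$ positions. So these $2^k$ vectors form a regular simplex with vertex $\Delta^0=0$ and squared side $2h^2$, where $h=\varepsilon\sqrt{l2^k}$. This simplex is congruent to $h$ times an orthonormal basis, so $\E\max_y\langle Z,\Delta^y\rangle=hg_k$. Let $y^*$ be the maximizer. Using $y^*$ on the stretch has expected cost at most $2h^2-2\sigma hg_k$. Choose $l=l(\varepsilon)$ so that $h\to\sigma g_k/2$ as $\varepsilon\downarrow0$. The bound then tends to $-\sigma^2g_k^2/2$.

In the first window, add a fresh uniform field element to $y$. In the second, add the element that brings $y$ to $y^*$. Given the data, the second element is uniform too, so each bit of both windows is flipped with conditional probability $2^{-k}$. In the windows, $\Delta_t$ is within $2\varepsilon$ of $-2(-1)^{X_t}1\{t\in F\}$. There are at most two flips, and $\E[Z_t(-1)^{X_t}1\{t\in F\}]=0$. So the windows have expected cost at most $8+O(\varepsilon)$, with a constant depending on $k$ and $\sigma$. As $\sigma^2g_k^2>16$, for small $\varepsilon$ the expected cost of every frame is below a fixed negative number.

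Tile $\mathbb{Z}$ by frames with a uniformly random offset, and make flips only in the frames contained in $[N]$. Every bit at least one frame length from both ends is flipped with conditional probability $2^{1-k}/(l+2)$. Cor.~\ref{cor:test} gives $\kappa(\sigma)<0$, and hence $\sigma_*\le\sigma$.

\emph{Lower bound.} From any state, a flip at time $i$ costs at least
\[
4+4\sigma(-1)^{X_i}Z_i-8\varepsilon-4\varepsilon\sigma|Z_i| .
\]
For the paths $\pi^{s,i}$ of Lemma~\ref{lem:drift}, $\exp(-c_{(i,j]}(\pi^{s,i})/(2\sigma^2))$ is a martingale in $j$, given the inputs and states. So $M_i=\max_s\sup_{j\ge i}[-c_{(i,j]}(\pi^{s,i})]$ satisfies $\Pr(M_i>2\sigma^2x)\le2^ke^{-x}$, and therefore $\E M_i\le2\sigma^2(1+k\ln2)$. Let $L_i$ be the bound on the flip cost minus $M_i$. Cutting the path before each flip gives $c_N(F)\ge L(F)$, so
\[
\kappa(\sigma)\ge\E L_1\ge4-8\varepsilon-4\varepsilon\sigma-2\sigma^2(1+k\ln2).
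\]
This is positive for small $\varepsilon$ whenever $\sigma^2<2/(1+k\ln2)$.

\emph{Last claim.} Take $H_K$, $q$, and $\gamma$ from Lemma~\ref{lem:outer}. Choose $\sigma$ with $\sigma(\E|Z_1|^q)^{1/q}\le\gamma/3$, and then choose $k$ with $\sigma>4/g_k$. Relative to the transmitted word, the ordinary decoder has costs $v_i=(-1)^{X_i}Y_i$, and $|v_i-1|\le\varepsilon+\sigma|Z_i|$. For $\varepsilon\le\gamma/3$, it succeeds w.h.p.\ by Lemma~\ref{lem:outer} and the law of large numbers. For small $\varepsilon>0$, we showed that $\kappa(\sigma)<0$, so the joint LP decoder fails w.h.p.\ by Thm.~\ref{thm:main}(a).
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

For deterministic primitive trellises with Gaussian noise and random cosets of codes without weight-one checks, we have shown that joint LP decoding has an SNR wall exactly when the channel is nonlinear. The wall comes from tying the trellis to the code through one-bit marginals alone, and a two-state precoder is enough to produce it.

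Our results concern the exact LP optimum. They do not cover hard decisions taken from a fractional optimum, or the solver of \cite{KP2} at finite soft-minimum parameters. Whether those decoders have a wall of their own remains open, as does the exact value of $\sigma_*$ for the pDIC.

\begin{thebibliography}{99}
\bibitem{FK} J.~Feldman and D.~R. Karger, ``Decoding turbo-like codes via linear programming,'' \emph{J. Comput. Syst. Sci.}, vol.~68, 2004.
\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, pp.~954--972, 2005.
\bibitem{Fla} M.~F. Flanagan, ``A unified framework for linear-programming based communication receivers,'' arXiv:0902.0892.
\bibitem{KP1} B.-H. Kim and H.~D. Pfister, ``On the joint decoding of LDPC codes and finite-state channels via linear programming,'' arXiv:1005.0052.
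\bibitem{KP2} B.-H. Kim and H.~D. Pfister, ``An iterative joint linear-programming decoding of LDPC codes and finite-state channels,'' arXiv:1009.4352.
\bibitem{KP3} B.-H. Kim and H.~D. Pfister, ``Joint decoding of LDPC codes and finite-state channels via linear-programming,'' arXiv:1102.1480.
\bibitem{VK} P.~O. Vontobel and R.~Koetter, ``Bounds on the threshold of linear programming decoding,'' arXiv:cs/0602087.
\bibitem{TS} M.~H. Taghavi and P.~H. Siegel, ``Graph-based decoding in the presence of ISI,'' arXiv:0707.1241.
\bibitem{KJC} S.~Kudekar, J.~K. Johnson, and M.~Chertkov, ``Linear programming based detectors for two-dimensional intersymbol interference channels,'' arXiv:1102.5386.
\bibitem{KMM} A.~Kav\v{c}i\'c, X.~Ma, and M.~Mitzenmacher, ``Binary intersymbol interference channels: Gallager codes, density evolution, and code performance bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, 2003.
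\bibitem{FMSSW} J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein, and M.~J. Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, pp.~82--89, 2007.
\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' in \emph{Proc. 46th Allerton Conf.}, 2008.
\bibitem{GMM} V.~Guruswami, P.~Manohar, and J.~Mosheiff, ``$\ell_p$-spread and restricted isometry properties of sparse random matrices,'' arXiv:2108.13578.
\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{Spi} F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, pp.~323--339, 1956.
\bibitem{GB} I.~Goldenberg and D.~Burshtein, ``Error bounds for repeat-accumulate codes decoded via linear programming,'' arXiv:0904.1692.
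\end{thebibliography}

\end{document}
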